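# Wasserstein Distributionally Robust Estimation from Repeated Observations: When and How Fast Unlabeled Data Close the Minimax Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the linear measurement model with separate Wasserstein balls for the parameter and the noise, the minimax mean square error can exceed the maximin value. We ask how much of this gap survives when the estimator receives $N$ observations generated by the same unknown distribution. We prove that the minimax error over all measurable estimators converges to the value of an explicit convex problem. One scalar inequality decides whether the gap closes, and it holds for all radii when the observation matrix has a nontrivial null space. We then determine the exact $1/N$ term, both for all estimators and for linear ones. The two terms agree unless the gap persists and the smallest singular value of the observation matrix is simple. In that case a truncated cubic correction comes arbitrarily close to the optimal term. We give an example in which the minimax excess error is $o(1/N)$, whereas linear estimators cannot improve on order $1/N$.

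## 1 Introduction

Distributionally robust estimation can be viewed as a game in which a statistician selects an estimator and nature selects a distribution near a nominal one. For a single ball around a Gaussian joint distribution, this game has a saddle point under both the Kullback–Leibler divergence [1] and the Wasserstein distance [2]. Nguyen et al. [3] introduced the version in which the parameter and the additive noise are independent and lie in separate Wasserstein balls. Ding et al. [4] showed that this version need not have a saddle point. They characterized its existence by a matrix inequality and computed the best linear estimator by semidefinite programming (SDP).

Without a saddle point, a statistician who is told the distribution can guarantee a smaller error than one who is not. However, an estimator is usually applied to many observations, and these carry information about their common distribution. They cannot identify it, because the parameter and the noise are never seen separately. This raises the question studied here: *can unlabeled observations replace knowledge of the distribution, and at what rate?* To our knowledge it has not been considered for this model.

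The formulation follows the empirical Bayes viewpoint of Robbins [5]. The closest results are those of Fiechtner and Blanchet [6, 7] on regret in linear-quadratic control, where fully observed disturbances share one law in a single ball. They derive sample-mean corrections and show that the advantage of nonlinear policies vanishes for long horizons. Step 1 of our Lemma 4.2 uses their device of perturbing the mean while adjusting the covariance. Chao and Dobriban [8] solve location estimation under a single Wasserstein contamination, where nature also divides its budget between bias and variance. Our gain $B_0$ is the optimal recovery map of Melkman and Micchelli [9], and our first-order lower bound uses a nonrevealing strategy in the sense of Aumann and Maschler [10].

This paper makes three contributions.

- We identify the limit $V_\infty$ of the minimax error over all measurable estimators. It is obtained by adding one scalar variable to the maximin problem of [3, 4], and a causal linear estimator attains it up to $O(1/N)$.
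- We give a necessary and sufficient condition for $V_\infty$ to equal the maximin value. A saddle point requires the Bayes gain to satisfy the matrix inequality of [4]. The gap closes exactly when *some* gain satisfies that inequality.
- We find the exact coefficient of $1/N$ for all dimensions and radii. For linear estimators it is the squared distance from a Bayes gain to a matrix ball. For arbitrary estimators the same formula holds, with the ball enlarged by an explicit rank-one term in one case. The enlargement comes from the interaction of the two Wasserstein constraints, and it can reduce the coefficient to zero.

Section 2 sets up the problem. Section 3 treats the limit and Section 4 the $1/N$ term. Section 5 contains closed-form examples, and Section 6 concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb S^d$ and $\mathbb S^d_+$ for the symmetric and positive semidefinite matrices, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The type-2 Wasserstein distance is $W_2$. Subscripts $x$ and $w$ denote the two blocks of a vector or matrix on $\mathbb R^n\times\mathbb R^m$. Constants in $O(\cdot)$ may depend on the problem data, but never on $N$.

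## 2 Problem Formulation

Let $y_i=Hx_i+w_i$ for $i=1,\dots,N$, where $H\in\mathbb R^{m\times n}$ is known. The pairs $z_i=(x_i,w_i)$ are drawn independently from one unknown distribution $P$ in

$$\mathbb B\triangleq\{P_x\times P_w:\ W_2(P_x,\mathcal N(0,\hat\Sigma_x))\le\rho_x,\ W_2(P_w,\mathcal N(0,\hat\Sigma_w))\le\rho_w\}.\tag{1}$$

Nonzero nominal means can be removed by translation. An estimator is a Borel map $f=(f_1,\dots,f_N)$ of $(y_1,\dots,y_N)$, and we study

$$V_N\triangleq\inf_f\sup_{P\in\mathbb B}\operatorname{mse}_N(f,P),\qquad \operatorname{mse}_N(f,P)\triangleq\frac1N\sum_{i=1}^N\mathbb E\|f_i-x_i\|^2.\tag{N-WDRE}$$

Let $V_N^L$ be the same value with $f$ restricted to affine maps, which we call linear estimators. The problems of [4] are the case $N=1$. The following assumption is in force throughout.

**Assumption 1.** The radii $\rho_x,\rho_w$ are positive, $\hat\Sigma\triangleq\operatorname{diag}(\hat\Sigma_x,\hat\Sigma_w)\succ0$, and $H\ne0$.

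Put $L=[H,\ I_m]$ and $E_A=[I_n-AH,\ -A]$, so that $y=Lz$ and $x-Ay=E_Az$. Define

$$R(A,\Sigma)\triangleq\operatorname{Tr}(E_A\Sigma E_A^\top),\qquad \varphi(\Sigma)\triangleq\min_AR(A,\Sigma),$$

$$g_x(\Sigma_x)\triangleq\operatorname{Tr}\big[\Sigma_x+\hat\Sigma_x-2(\hat\Sigma_x^{1/2}\Sigma_x\hat\Sigma_x^{1/2})^{1/2}\big],$$

and define $g_w$ likewise. The function $g_x$ equals $W_2^2(\mathcal N(0,\Sigma_x),\mathcal N(0,\hat\Sigma_x))$ and is convex and continuous [3, Section 2]. The functions $\varphi,g_x,g_w$ are smooth at positive definite arguments. With $\Sigma=\operatorname{diag}(\Sigma_x,\Sigma_w)\succeq0$, the maximin value is [4, Section 3]

$$\underline V\triangleq\sup_{P\in\mathbb B}\inf_f\operatorname{mse}_1(f,P)=\max\{\varphi(\Sigma):\ g_x(\Sigma_x)\le\rho_x^2,\ g_w(\Sigma_w)\le\rho_w^2\}.\tag{2}$$

It is the worst-case error of a statistician who knows $P$.

## 3 The Limit of (N-WDRE)

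We first introduce a convex problem and derive from it an identity valid for every $P\in\mathbb B$. We then show that its value is $\lim V_N$ and decide when this limit equals $\underline V$.

### 3.1 A Finite-dimensional Problem Related to the Limit

Let $h^2=\lambda_{\min}(H^\top H)$ with $h\ge0$, and let $\mathcal E$ be the corresponding eigenspace. For a unit vector $e\in\mathcal E$, the mean shift $\sqrt t\,(e,-He)$ is invisible in $y$ and uses the amounts $t$ and $h^2t$ of the two squared radii. This suggests the problem

$$V_\infty\triangleq\max\{t+\varphi(\Sigma):\ t\ge0,\ t+g_x(\Sigma_x)\le\rho_x^2,\ h^2t+g_w(\Sigma_w)\le\rho_w^2\}.\tag{3}$$

Since $t$ enters linearly, the SDP form of (2) in [3] extends to (3).

Given $A^*\in\mathbb R^{n\times m}$ and $\gamma_x,\gamma_w\ge0$, write

$$K^*=I_n-A^*H,\qquad\Gamma=\operatorname{diag}(\gamma_xI_n,\gamma_wI_m),\qquad D=\Gamma-\operatorname{diag}(K^{*\top}K^*,A^{*\top}A^*).$$

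We call $(t^*,\Sigma^*,A^*,\gamma_x,\gamma_w)$ with $t^*\ge0$ a *KKT tuple* if:

- (a) $D\succ0$ and $\Sigma^*=T\hat\Sigma T$, where $T\triangleq D^{-1}\Gamma$;
- (b) $A^*=\Sigma_x^*H^\top\Sigma_y^{-1}$, where $\Sigma_y\triangleq L\Sigma^*L^\top$;
- (c) both Wasserstein constraints in (3) are active, and $\gamma_x+h^2\gamma_w\ge1$, with equality if $t^*>0$.

**Lemma 3.1.** *A KKT tuple exists, and every KKT tuple satisfies $V_\infty=t^*+\varphi(\Sigma^*)$.*

**Proof.** **Step 1: Optimality.** Let $\mathcal L(\Sigma)=R(A^*,\Sigma)-\gamma_xg_x(\Sigma_x)-\gamma_wg_w(\Sigma_w)$. If $D\succ0$, completing the square gives

$$\|K^*x\|^2+\|A^*w\|^2-(z-\xi)^\top\Gamma(z-\xi)=\xi^\top(\Gamma T-\Gamma)\xi-(z-T\xi)^\top D(z-T\xi).\tag{4}$$

Let $\xi\sim\mathcal N(0,\hat\Sigma)$ be coupled in any way with a centered $z$ of block diagonal covariance $\Sigma$. With $k_0=\operatorname{Tr}[(\Gamma T-\Gamma)\hat\Sigma]$, we obtain

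$$R(A^*,\Sigma)-\mathbb E\,(z-\xi)^\top\Gamma(z-\xi)=k_0-\mathbb E\,(z-T\xi)^\top D(z-T\xi).\tag{5}$$

For Gaussian $z$, the left side is at most $\mathcal L(\Sigma)$, with equality when each block is coupled optimally. Hence $\max\mathcal L=k_0$, and $T\hat\Sigma T$ is the unique maximizer. The same argument applies to each block separately. For a KKT tuple and any feasible $(t,\Sigma)$, it follows that

$$t+\varphi(\Sigma)\le t+R(A^*,\Sigma)\le t+\varphi(\Sigma^*)+(\gamma_x+h^2\gamma_w)(t^*-t)\le t^*+\varphi(\Sigma^*).$$

**Step 2: Existence.** The function $t+R(A,\Sigma)$ is linear on the compact convex feasible set of (3). It is convex in $A$, and coercive in $A$ at $(0,\hat\Sigma)$. By Sion's theorem [11] it has a saddle point $(A^*;t^*,\Sigma^*)$. Stationarity in $A$ reads $K^*\Sigma_x^*H^\top=A^*\Sigma_w^*$.

Slater's condition yields complementary multipliers $\gamma_x,\gamma_w\ge0$ such that $(t^*,\Sigma^*)$ maximizes $(1-\gamma_x-h^2\gamma_w)t+\mathcal L(\Sigma)$ over $t\ge0$ and $\Sigma\succeq0$. Suppose that $K^*\ne0$, and let $q$ be a top unit eigenvector of $K^{*\top}K^*$. At $\Sigma_x=s^2qq^\top$ with $s>0$, the $x$-part of $\mathcal L$ equals

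$$(\|K^*\|^2-\gamma_x)s^2+2\gamma_xs\|\hat\Sigma_x^{1/2}q\|-\gamma_x\operatorname{Tr}\hat\Sigma_x.$$

Boundedness forces $D_x\succ0$, and Step 1 then gives $\Sigma_x^*=T_x\hat\Sigma_xT_x\succ0$. In the same way, $A^*\neq0$ implies $D_w\succ0$ and $\Sigma_w^*=T_w\hat\Sigma_wT_w\succ0$.

The matrices $K^*$ and $A^*$ cannot both vanish. If exactly one vanished, exactly one side of $K^*\Sigma_x^*H^\top=A^*\Sigma_w^*$ would be zero. Thus both are nonzero, so $\gamma_x,\gamma_w>0$, and (a)–(c) follow. ∎

From now on we fix a KKT tuple. By (a) and (b), $A^*$ and $K^*$ are nonzero, so $g_x(\Sigma_x^*)$ and $g_w(\Sigma_w^*)$ are positive. Replacing $T_x$ by $I+\vartheta(T_x-I)$ with $\vartheta\in[0,1]$ multiplies $g_x$ by $\vartheta^2$, and similarly for $w$. Hence for small $\eta=(\eta_x,\eta_w)\ge0$ there is $\Sigma^\eta=\Sigma^*+O(\|\eta\|)$ with

$$\begin{gathered}g_x(\Sigma_x^\eta)=g_x(\Sigma_x^*)-\eta_x,\qquad g_w(\Sigma_w^\eta)=g_w(\Sigma_w^*)-\eta_w,\\ \varphi(\Sigma^\eta)=\varphi(\Sigma^*)-\gamma_x\eta_x-\gamma_w\eta_w+O(\|\eta\|^2).\end{gathered}\tag{6}$$

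The last equality holds because $\varphi-\gamma_xg_x-\gamma_wg_w$ has the same gradient as $\mathcal L$ at $\Sigma^*$, namely zero.

Next, let $P\in\mathbb B$ have mean $\mu$ and covariance $\Sigma$, and let $z\sim P$. Couple each block of $z-\mu$ optimally with the corresponding block of $\xi\sim\mathcal N(0,\hat\Sigma)$, independently across the two blocks. Put

$$z^*=T\xi\sim\mathcal N(0,\Sigma^*),\qquad u=z-\mu-z^*,\qquad\|u\|_D^2=\mathbb E\,u^\top Du.$$

Let $s_x=\rho_x^2-W_2^2(P_x,\mathcal N(0,\hat\Sigma_x))\ge0$ be the slack of the first constraint, and define $s_w$ likewise.

**Lemma 3.2.** *Every $P\in\mathbb B$ satisfies*

$$R(A^*,\Sigma)+\mu^\top\Gamma\mu+\|u\|_D^2+\gamma_xs_x+\gamma_ws_w=V_\infty.\tag{7}$$

**Proof.** We have $\mathbb E\|x-\mu_x-\xi_x\|^2=\rho_x^2-s_x-\|\mu_x\|^2$, and similarly for $w$. Apply (5) to $z-\mu$, and note that (c) gives $k_0=\mathcal L(\Sigma^*)=V_\infty-\gamma_x\rho_x^2-\gamma_w\rho_w^2$. ∎

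### 3.2 The Limiting Minimax Value

To separate the visible and invisible parts of the mean, define

$$\Lambda\triangleq\gamma_xI_n+\gamma_wH^\top H,\qquad Q\triangleq(HH^\top/\gamma_x+I_m/\gamma_w)^{-1},\qquad B_0\triangleq\gamma_w\Lambda^{-1}H^\top=H^\top Q/\gamma_x.\tag{8}$$

Condition (c) gives $\Lambda\succeq I_n$. We describe a mean $\mu$ by its *coordinates* $(a,v)$, where $v=L\mu$ and $a=\mu_x-B_0v$. Direct substitution shows that

$$\begin{gathered}\mu_x=a+B_0v,\qquad\mu_w=-Ha+Qv/\gamma_w,\\ \mu^\top\Gamma\mu=a^\top\Lambda a+v^\top Qv,\qquad E_B\mu=a-(B-B_0)v.\end{gathered}\tag{9}$$

For any $Q'\succ0$, define the compact convex set

$$\begin{aligned}\mathcal B(Q')&\triangleq\{B:\ \|a-(B-B_0)v\|^2\le a^\top\Lambda a+v^\top Q'v\ \text{ for all }a,v\}\\&=\{B:\ (B-B_0)Q'^{-1}(B-B_0)^\top\preceq I_n-\Lambda^{-1}\}.\end{aligned}\tag{10}$$

Both descriptions say that $[\Lambda^{-1/2},\,-(B-B_0)Q'^{-1/2}]$ is a contraction. The set contains $B_0$, and (9) gives $\mathcal B(Q)=\{B:E_B^\top E_B\preceq\Gamma\}$. Finally, let

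$$J(B)\triangleq\operatorname{Tr}[(B-A^*)\Sigma_y(B-A^*)^\top]=R(B,\Sigma^*)-\varphi(\Sigma^*),\qquad c(Q')\triangleq\min_{B\in\mathcal B(Q')}J(B).\tag{11}$$

Let bars denote sample means, and consider the linear estimators

$$f_i^{A,B}=A(y_i-\bar y)+B\bar y.\tag{12}$$

Since $x_i-f_i^{A,B}=E_A(z_i-\bar z)+E_B\bar z$ and the cross terms sum to zero over $i$,

$$\operatorname{mse}_N(f^{A,B},P)=R(A,\Sigma)+\|E_B\mu\|^2+\frac{R(B,\Sigma)-R(A,\Sigma)}N.\tag{13}$$

**Theorem 3.3.** *For all $N\ge1$,*
$$V_\infty\le V_N\le V_N^L\le V_\infty+\frac{c(Q)}N+O(N^{-2}).$$

**Proof.** Take a unit vector $e\in\mathcal E$. The distributions $\mathcal N(\pm\sqrt{t^*}(e,-He),\Sigma^*)$ lie in $\mathbb B$ and induce the same law of the data. Under them, the conditional mean of $x_i$ is $A^*y_i\pm\sqrt{t^*}e$. The average of the two errors of any $f$ is therefore

$$\varphi(\Sigma^*)+t^*+\frac1N\sum_i\mathbb E\|f_i-A^*y_i\|^2\ge V_\infty.$$

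For the upper bound, let $B$ attain $c(Q)$, so that $\|E_B\mu\|^2\le\mu^\top\Gamma\mu$. By (7), $\|u\|_D^2\le V_\infty$, and hence $\Sigma-\Sigma^*=O(\|u\|_D)$ uniformly on $\mathbb B$. For some constant $k$, (7) and (13) now give

$$\operatorname{mse}_N(f^{A^*,B},P)\le V_\infty-\|u\|_D^2+\frac{c(Q)+k\|u\|_D}{N}\le V_\infty+\frac{c(Q)}N+\frac{k^2}{4N^2}.\qquad∎$$

The same rate is available when each $x_i$ must be estimated as soon as $y_i$ arrives.

**Theorem 3.4.** *For each $N$ there is a linear estimator, with $f_i$ depending only on $y_1,\dots,y_i$, whose worst-case error is $V_\infty+O(1/N)$.*

**Proof.** Put $C_0=A^*-B_0$. Choose $\alpha\in(0,1/2]$ with $\frac{\alpha}{1-\alpha}C_0^\top C_0\preceq Q$, and let $j=\lfloor\alpha N\rfloor$. Set $B_i=A^*$ for $i\le j$ and $B_i=B_0-\frac j{N-j}C_0$ for $i>j$. Let $f_i=A^*(y_i-\bar y_i)+B_i\bar y_i$, where $\bar y_i$ is the mean of the first $i$ observations.

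By exchangeability, $\mathbb E\|f_i-x_i\|^2$ is given by (13) with $(i,A^*,B_i)$ in place of $(N,A,B)$. The matrices $B_i-B_0$ sum to zero, so

$$\frac1N\sum_i\|E_{B_i}\mu\|^2=\|a\|^2+\frac j{N-j}\|C_0v\|^2\le\mu^\top\Gamma\mu.$$

The last term of (13) vanishes for $i\le j$. For $i>j$ we have $i>\alpha N$, so it is $O(1/N)$. The claim follows from (7). ∎

### 3.3 A Necessary and Sufficient Condition for the Gap to Close

Let $(\Sigma^\circ,\gamma_x^\circ,\gamma_w^\circ)$ be the primal-dual solution of (2), with Bayes gain $A^\circ$ and multiplier matrix $\Gamma^\circ$. By [4, Theorem 3.6 and its proof], this solution is unique, and the problem with $N=1$ has a saddle point if and only if $E_{A^\circ}^\top E_{A^\circ}\preceq\Gamma^\circ$. (The inequality is written there after conjugation by $\operatorname{diag}(I_n,-I_m)$.)

**Theorem 3.5.** *The following statements are equivalent:*

1. *$V_N\to\underline V$.*
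2. *$\gamma_x^\circ+h^2\gamma_w^\circ\ge1$.*
3. *Some matrix $B$ satisfies $E_B^\top E_B\preceq\Gamma^\circ$.*

*If $H$ has a nontrivial null space, in particular if $m<n$, they hold for all radii.*

**Proof.** Step 2 of Lemma 3.1, with $t$ fixed at zero, shows that the solution of (2) satisfies (a) and (b) and has both constraints active. Statements 2 and 3 are equivalent by (9) and (10), applied with $\Gamma^\circ$.

If statement 2 holds, this solution is a KKT tuple with $t^*=0$, so $V_\infty=\underline V$. If it fails, apply (6), which uses only (a) and (b), with $\eta=(t,h^2t)$. This gives a feasible point of (3) with value $\underline V+(1-\gamma_x^\circ-h^2\gamma_w^\circ)t+O(t^2)$, so $V_\infty>\underline V$. By Theorem 3.3, statements 1 and 2 are equivalent.

Finally, if $He=0$ for some $e\ne0$, then $(I_n-A^\circ H)e=e$, and (a) gives $\gamma_x^\circ>1$. ∎

**Remark.** The difference $V_\infty-\underline V$ is the price of never observing the parameter. With $N$ labeled training pairs, the estimator $\bar x+A^\circ(y-\bar y)$ of a new $x$ has error $(1+1/N)R(A^\circ,\Sigma)\le(1+1/N)\underline V$.

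## 4 The Exact $1/N$ Term

This section shows that $c(Q)$ is the exact coefficient for linear estimators, and that the coefficient for arbitrary estimators is $c(Q^\sharp)$ for an explicit $Q^\sharp\succeq Q$. The difference has a simple source. Nature must hide the sign of its invisible mean shift. If it also moves the visible mean along $He$, it can exhaust both radii only by transferring variance between $x$ and $w$. This transfer has a cost, which a nonlinear estimator can exploit.

### 4.1 The Enlarged Matrix Ball

Suppose that $t^*>0$. Then $h>0$, since otherwise (a) would give $\gamma_x>1$, contradicting (c). Moreover, $\mathcal E$ is the null space of $\Lambda-I_n$. For $W\in\mathbb S^m$, define

$$\begin{gathered}X(W)\triangleq\operatorname{diag}\Big(-\frac{h^2}{\gamma_x}K^{*\top}K^*-H^\top WH,\ \ \frac1{\gamma_w}A^{*\top}A^*-W\Big),\\ \omega\triangleq\min_{W\in\mathbb S^m}\operatorname{Tr}[X(W)D^{-1}X(W)\Sigma^*].\end{gathered}\tag{14}$$

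Let $W^*$ solve this least squares problem, and put $X=X(W^*)$. We have $\omega>0$, because $X(W)=0$ would imply $h^2K^{*\top}K^*/\gamma_x+H^\top A^{*\top}A^*H/\gamma_w=0$. Define

$$Q^\sharp\triangleq\begin{cases}Q+\dfrac{t^*}{\omega}Hee^\top H^\top&\text{if }t^*>0\text{ and }\mathcal E\text{ is spanned by one unit vector }e,\\[1ex] Q&\text{otherwise, including the case }t^*=0.\end{cases}\tag{15}$$

When $t^*>0$, every unit $e\in\mathcal E$ satisfies $B_0^\top e=\gamma_wHe$ and $QHe=\gamma_x\gamma_wHe$. Writing $a=\tau e+a'$ with $a'\perp e$, and $p=e^\top H^\top v$, we obtain from (9) that

$$\|\mu_x\|^2=\tau^2+2\gamma_w\tau p+\|a'+B_0v\|^2,\qquad\|\mu_w\|^2=h^2\tau^2-2\gamma_x\tau p+\|Ha'-Qv/\gamma_w\|^2.\tag{16}$$

We also need a dual form of (11), valid for every $t^*\ge0$. For $(a,v)\sim\mathcal N(0,S)$, let

$$\Phi_{Q'}(S)\triangleq\min_B\Big\{J(B)+\mathbb E\big[\|a-(B-B_0)v\|^2-a^\top\Lambda a-v^\top Q'v\big]\Big\}.\tag{17}$$

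**Lemma 4.1.** *For every $Q'\succ0$, we have $\sup_{S\succeq0}\Phi_{Q'}(S)=c(Q')$.*

**Proof.** Taking $B\in\mathcal B(Q')$ shows that $\Phi_{Q'}\le c(Q')$. Write the expectation in (17) as $\langle M(B),S\rangle$ with $M(B)$ symmetric. It is convex in $B$ and linear in $S$, so Sion's theorem gives

$$\sup_{S\succeq0,\ \operatorname{Tr}S\le k}\Phi_{Q'}(S)=\min_B\big\{J(B)+k\max(\lambda_{\max}(M(B)),0)\big\}.$$

Since $J$ is coercive, the minimizers stay bounded as $k\to\infty$. Every limit point satisfies $M(B)\preceq0$, that is, $B\in\mathcal B(Q')$, and also $J(B)\le\sup\Phi_{Q'}$. ∎

### 4.2 A Lower Bound for All Estimators

**Lemma 4.2.** *We have $\liminf_{N\to\infty}N(V_N-V_\infty)\ge c(Q^\sharp)$.*

**Proof.** Let $\bar c$ be the lower limit, which is finite by Theorem 3.3. Along a subsequence, choose estimators $f$ whose worst-case errors are $V_\infty+c_N/N$ with $c_N\to\bar c$. Put $\varepsilon=N^{-1/2}$ and write $f_i=A^*y_i+\varepsilon F_i$. Let $\mathbb E_v$ denote expectation when the $y_i$ are independent with law $\mathcal N(\varepsilon v,\Sigma_y)$, and let $b(a,v)=a+(B_0-A^*)v$. We claim that for every fixed $(a,v)$ and $\ell>0$,

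$$\limsup_N\frac1N\sum_i\mathbb E_v\min\{\|F_i-b(a,v)\|^2,\ell\}\le\bar c+a^\top\Lambda a+v^\top Q^\sharp v.\tag{18}$$

In Steps 1 and 2, constants may depend on $(a,v)$.

**Step 1: Proof of (18) when $t^*=0$.** Let $\mu$ have coordinates $(\varepsilon a,\varepsilon v)$, and take $\eta=(\|\mu_x\|^2,\|\mu_w\|^2)$ in (6). Then $P=\mathcal N(\mu,\Sigma^\eta)$ lies in $\mathbb B$, and

$$\varphi(\Sigma^\eta)=V_\infty-\varepsilon^2(a^\top\Lambda a+v^\top Qv)+O(\varepsilon^4).$$

Under $P$, the conditional mean of $x_i$ differs from $A^*y_i+\varepsilon b(a,v)$ by $O(\varepsilon^2)$ in $L^2$. The orthogonal decomposition of the error therefore gives

$$\frac1N\sum_i\mathbb E_P\|F_i-b(a,v)\|^2\le c_N+a^\top\Lambda a+v^\top Qv+o(1).$$

Each $y_i$ has law $\mathcal N(\varepsilon v,\Sigma_y+O(1/N))$ under $P$. The Kullback–Leibler divergence between the law of the sample and the law defining $\mathbb E_v$ is thus $O(1/N)$. Their total variation distance tends to zero, and (18) follows because its loss is bounded.

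**Step 2: Proof of (18) when $t^*>0$.** We construct two members of $\mathbb B$ that induce exactly the same law of the data. Let

$$\Delta=D^{-1}X\Sigma^*+\Sigma^*XD^{-1},\qquad\Sigma(\theta)=\Sigma^*+\theta\Delta.$$

The matrix $\Delta$ is block diagonal, and the normal equation of (14) is $L\Delta L^\top=0$. Hence $L\Sigma(\theta)L^\top=\Sigma_y$. Stationarity of $\mathcal L$ at $\Sigma^*$ gives $\nabla g_x=K^{*\top}K^*/\gamma_x$ and $\nabla g_w=A^{*\top}A^*/\gamma_w$. The derivative of $g_w-h^2g_x$ along $\Sigma(\theta)$ at zero is therefore $\langle X(0),\Delta\rangle=\langle X,\Delta\rangle=2\omega$.

Apply (5) to $z=z^*+\theta D^{-1}Xz^*$. Its covariance $\Sigma'=\Sigma(\theta)+O(\theta^2)$ satisfies $k_0-\mathcal L(\Sigma')\le\omega\theta^2$. Since $\nabla\mathcal L(\Sigma^*)=0$, a Gaussian distribution with covariance $\Sigma(\theta)$ has

$$\|u\|_D^2=k_0-\mathcal L(\Sigma(\theta))\le\omega\theta^2+O(|\theta|^3).$$

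Fix $v$, a vector $a'\perp\mathcal E$ and a unit $e\in\mathcal E$, and put $p=e^\top H^\top v$. Consider the Gaussian distribution with mean coordinates $(\tau e+\varepsilon a',\varepsilon v)$ and covariance $\Sigma(\theta)$. By (16), both Wasserstein constraints are active if

$$\begin{aligned}\tau^2+2\varepsilon\gamma_w\tau p+\varepsilon^2\|a'+B_0v\|^2+g_x(\Sigma_x(\theta))&=\rho_x^2,\\ h^2\tau^2-2\varepsilon\gamma_x\tau p+\varepsilon^2\|Ha'-Qv/\gamma_w\|^2+g_w(\Sigma_w(\theta))&=\rho_w^2.\end{aligned}$$

At $\varepsilon=0$ this system has the solutions $(\tau,\theta)=(\pm\sqrt{t^*},0)$, with Jacobian determinant $4\tau\omega\ne0$. The implicit function theorem gives solutions $(\tau_\pm,\theta_\pm)$ for small $\varepsilon$. Subtracting $h^2$ times the first equation from the second determines $\theta_\pm$ to first order:

$$\tau_\pm=\pm\sqrt{t^*}+O(\varepsilon),\qquad\theta_\pm=\pm\varepsilon\sqrt{t^*}\,p/\omega+O(\varepsilon^2).$$

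The resulting distributions $P_\pm$ lie in $\mathbb B$, and under both the data have the law defining $\mathbb E_v$.

With $b=b(a',v)$, we have $x_i-f_i=E_{A^*}(z_i-\mu)+\tau_\pm e-\varepsilon(F_i-b)$ under $P_\pm$. Since $E_{A^*}\Sigma^*L^\top=0$, the first term has conditional mean $\theta_\pm E_{A^*}\Delta L^\top\Sigma_y^{-1}(y_i-\varepsilon v)$ given the data. Define

$$\nu_2=\frac1N\sum_i\mathbb E_v\|F_i-b\|^2,\qquad\nu_1=\frac1N\sum_i\mathbb E_v\,e^\top(F_i-b),$$

$$\nu_0=\frac1N\sum_i\mathbb E_v\,(F_i-b)^\top E_{A^*}\Delta L^\top\Sigma_y^{-1}(y_i-\varepsilon v)=O(\sqrt{\nu_2}).$$

These numbers are finite and do not depend on the sign. Expanding the error and applying (7) yields, for both signs,

$$c_N\ge\nu_2-a'^\top\Lambda a'-v^\top Qv-\frac{t^*p^2}\omega-\frac{2\tau_\pm\nu_1+2\theta_\pm\nu_0}{\varepsilon}-O(\varepsilon).\tag{19}$$

Average the two inequalities with the weights that cancel $\nu_1$. These weights are $1/2+O(\varepsilon)$, so the average of $\theta_\pm$ is $O(\varepsilon^2)$. It follows that $\nu_2$ is bounded and

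$$\nu_2\le c_N+a'^\top\Lambda a'+v^\top Qv+t^*p^2/\omega+o(1).$$

Using the two inequalities (19) separately then gives $\nu_1=O(\varepsilon)$.

These conclusions hold for every unit $e\in\mathcal E$, and $\nu_2$ does not depend on $e$. If $\dim\mathcal E\ge2$, we may take $e\perp H^\top v$ in the bound on $\nu_2$, so that $p=0$. In all cases, therefore,

$$\nu_2\le c_N+a'^\top\Lambda a'+v^\top Q^\sharp v+o(1).$$

Finally, let $a=a'+a_0$ with $a_0\in\mathcal E$. Since $\nu_1\to0$ for every $e$, replacing $b$ by $b+a_0$ increases $\nu_2$ by $\|a_0\|^2+o(1)$. Also $a^\top\Lambda a=a'^\top\Lambda a'+\|a_0\|^2$. This proves (18).

**Step 3: Gaussian priors.** Integrate (18) over $(a,v)\sim\mathcal N(0,S)$, using the reverse Fatou lemma. The statistic $\sqrt N\bar y=v+\mathcal N(0,\Sigma_y)$ is sufficient. The posterior of $b(a,v)$ is thus Gaussian, with a covariance $\Pi$ that depends neither on $N$ nor on the data. Its mean is a linear function $(B-A^*)\sqrt N\bar y$ of this statistic, so

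$$\operatorname{Tr}\Pi=\min_B\big\{J(B)+\mathbb E\|a-(B-B_0)v\|^2\big\}.$$

By Anderson's inequality [12], translating a centered Gaussian vector cannot increase the probability of a centered ball. The integrated risk in (18) is therefore at least $\mathbb E\min\{\|\mathcal N(0,\Pi)\|^2,\ell\}$ for every $N$. Letting $\ell\to\infty$ gives $\bar c\ge\Phi_{Q^\sharp}(S)$, and Lemma 4.1 finishes the proof. ∎

### 4.3 A Matching Nonlinear Estimator

When $Q^\sharp=Q$, Theorem 3.3 already matches Lemma 4.2. It remains to treat the case where $t^*>0$ and $\mathcal E$ is spanned by a unit vector $e$.

Let $B_0+C$ attain $c(Q^\sharp)$. Since $\Lambda e=e$, (10) gives $C^\top e=0$. Put

$$\hat p=e^\top H^\top\bar y,\qquad\hat\psi=\frac1N\sum_jy_j^\top W^*y_j-\operatorname{Tr}(W^*\Sigma_y),\qquad r=N^{-1/3},$$

and let $\iota$ be the indicator of the event $\{\|\bar y\|\le r,\ |\hat\psi|\le r\}$. For $\beta\in(0,1)$, define

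$$f_i=A^*(y_i-\bar y)+B_0\bar y+\beta\iota\Big(C\bar y+\frac{\hat p\,\hat\psi}{2\omega}\,e\Big).\tag{20}$$

**Lemma 4.3.** *With $B=B_0+\beta C$, the worst-case error of (20) is at most $V_\infty+J(B)/N+o(1/N)$.*

**Proof.** For each $N$, choose $P\in\mathbb B$ within $N^{-2}$ of the worst case. We use the notation of Lemma 3.2 and (16), with independent copies $(z_j^*,u_j)$ of $(z^*,u)$. Put $\zeta=\bar z-\mu$, $\chi=\beta\iota\hat p\hat\psi/(2\omega)$ and $Y=a+E_{B_0}\zeta-\beta\iota C\bar y$. As in (13),

$$\operatorname{mse}_N(f,P)=(1-1/N)R(A^*,\Sigma)+\mathbb E\|Y-\chi e\|^2.\tag{21}$$

**Step 1: Localization.** Define

$$\Theta=\|u\|_D^2+\gamma_xs_x+\gamma_ws_w+a^\top(\Lambda-I_n)a+v^\top Qv,\qquad\delta=(\Theta+1/N)^{1/2}.$$

By (7) and (9), $R(A^*,\Sigma)+\|a\|^2=V_\infty-\Theta$. The last term of (20) is $O(r)$, so (21) equals $V_\infty-\Theta+O(r)$. It is also at least $V_\infty-N^{-2}$ by Theorem 3.3. Hence $\delta\to0$ and $\Sigma\to\Sigma^*$. Since $\Lambda-I_n$ is positive definite on $e^\perp$, the quantities $\|a'\|$, $\|v\|$ and $\|u\|_D$ are $O(\delta)$, while $s_x$ and $s_w$ are $O(\delta^2)$.

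**Step 2: The two Wasserstein constraints.** We have $x^*-\xi_x=K^{*\top}K^*x^*/\gamma_x$ and $w^*-\xi_w=A^{*\top}A^*w^*/\gamma_w$. Expanding the two transport costs and using (16) gives

$$\begin{aligned}\tau^2+2\gamma_w\tau p+\tfrac2{\gamma_x}\mathbb E\,u_x^\top K^{*\top}K^*x^*&=t^*+O(\delta^2),\\ h^2\tau^2-2\gamma_x\tau p+\tfrac2{\gamma_w}\mathbb E\,u_w^\top A^{*\top}A^*w^*&=h^2t^*+O(\delta^2).\end{aligned}$$

In particular, $\tau^2=t^*+O(\delta)$. Let $\psi=2\mathbb E\,(Lu)^\top W^*Lz^*=O(\delta)$. The mixed $x$–$w$ terms in $\psi$ vanish because the blocks are independent and centered. Eliminating $\tau^2$ therefore yields

$$2\tau p-\psi=2\mathbb E\,u^\top Xz^*+O(\delta^2).$$

By the Cauchy–Schwarz inequality, $|\mathbb E\,u^\top Xz^*|\le\sqrt\omega\,\|u\|_D$. Squaring and discarding $\psi^2$, we obtain

$$\frac{t^*p^2-\tau p\psi}{\omega}\le\|u\|_D^2+O(\delta^3).\tag{22}$$

**Step 3: The effect of truncation.** Write $y_j=y_j^*+(Lu_j+v)$ with $y_j^*=Lz_j^*$, and let $\psi^*$ be the statistic $\hat\psi$ computed from the $y_j^*$. The cross terms $2y_j^{*\top}W^*(Lu_j+v)$ have mean $\psi$, and their $L^{3/2}$ norm is $O(\delta)$ by Hölder's inequality. Independent centered variables satisfy $\mathbb E|\sum_jU_j|^{3/2}\le2\sum_j\mathbb E|U_j|^{3/2}$ [13]. Consequently,

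$$\hat\psi=\psi+\psi^*+\varrho,\qquad\mathbb E|\varrho|=O(\delta N^{-1/3}+\delta^2).$$

Thus $\mathbb E\|\bar y\|+\mathbb E|\hat\psi|=O(\delta)$. By Markov's inequality, $\lambda=\mathbb E\iota$ satisfies $1-\lambda=O(\delta/r)$.

Now $\zeta=\bar z^*+\bar u$, where $\mathbb E\|\bar u\|^2=O(\delta^2/N)$. The fourth moments of $\bar z^*$ and $\psi^*$ are $O(N^{-2})$. Since $\delta\ge N^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[(1-\iota)(\|\zeta\|^2+\psi^{*2})\big]=O\Big(\frac{\sqrt{\delta/r}+\delta^2}N\Big)=O(\delta^2N^{-1/12}).\tag{23}$$

**Step 4: Expansion of the error.** We have $e^\top Y=\tau+e^\top E_{B_0}\zeta$ and $\chi=O(r^2)$. Hence

$$\mathbb E\|Y-\chi e\|^2=\mathbb E\|Y\|^2-2\tau\mathbb E\chi+o(1/N).$$

For the first term, write

$$Y=\tau e+(a'-\beta\iota Cv)+E_B\zeta+\beta(1-\iota)CL\zeta.$$

The cross terms with $\tau e$ vanish in expectation, because $C^\top e=0$ and $\mathbb E\zeta=0$. By (23), the other cross terms and the square of the last summand contribute $o(\delta^2)$. Using convexity of the squared norm, and then $B_0+C\in\mathcal B(Q^\sharp)$, we get

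$$\begin{aligned}\mathbb E\|Y\|^2&\le(1-\beta\lambda)\|a\|^2+\beta\lambda\|a-Cv\|^2+R(B,\Sigma)/N+o(\delta^2)\\&\le\|a\|^2+\beta\lambda\big[a^\top(\Lambda-I_n)a+v^\top Qv+t^*p^2/\omega\big]+R(B,\Sigma)/N+o(\delta^2).\end{aligned}\tag{24}$$

For the second term, $\mathbb E|\iota\hat p\varrho|=O(r\,\mathbb E|\varrho|)=o(\delta^2)$. Put $\zeta_p=\hat p-p=e^\top H^\top L\zeta$. By (23),

$$\mathbb E[\iota\hat p\hat\psi]=\lambda p\psi+\mathbb E[p\psi^*+\psi\zeta_p+\zeta_p\psi^*]+o(\delta^2).$$

Both $\psi^*$ and $\zeta_p$ are centered. Moreover, $\mathbb E[\bar z^*\psi^*]=0$ by Gaussian symmetry, so $\mathbb E[\zeta_p\psi^*]=O(\delta/N)=o(\delta^2)$. Therefore

$$2\tau\mathbb E\chi=\beta\lambda\,\tau p\psi/\omega+o(\delta^2).\tag{25}$$

Substituting (24) and (25) into (21) and applying (22), we arrive at

$$\operatorname{mse}_N(f,P)-V_\infty\le-(1-\beta)\Theta+\frac{J(B)}N+o\Big(\Theta+\frac1N\Big).$$

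For large $N$ the first term absorbs $o(\Theta)$, which proves the lemma. ∎

### 4.4 The Expansions of the Two Minimax Values

**Theorem 4.4.** *Suppose that Assumption 1 holds. For any KKT tuple, with $c$, $Q$ and $Q^\sharp$ defined by (11), (8) and (15),*

$$V_N=V_\infty+\frac{c(Q^\sharp)}N+o\Big(\frac1N\Big),\qquad V_N^L=V_\infty+\frac{c(Q)}N+o\Big(\frac1N\Big).$$

**Proof.** Lemma 4.2 gives the lower bound on $V_N$. The upper bound follows from Theorem 3.3 if $Q^\sharp=Q$, and otherwise from Lemma 4.3 by letting $\beta\uparrow1$.

Theorem 3.3 also gives the upper bound on $V_N^L$, so only its lower bound remains. The worst-case error is convex in $f$. It is invariant under simultaneous permutations of inputs and outputs, and under $f\mapsto-f(-\,\cdot)$. By averaging, it suffices to consider the estimators (12).

Fix $S\succeq0$, and let $\mu'$ have coordinates $(a,v)\sim\mathcal N(0,S)$. Put $S'=\mathbb E\mu'\mu'^\top$, and take $\eta=(\operatorname{Tr}S_x',\operatorname{Tr}S_w')/N$ in (6). For a unit $e\in\mathcal E$, let $z_0=(e,-He)$ and $Z=t^*z_0z_0^\top+S'/N$.

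Every extreme point of a subset of $\mathbb S_+^{n+m}$ defined by two linear equations has rank at most one [14]. The same rank reduction underlies [4, Theorem 4.2]. Hence for every $B$ there is a vector $\mu$ with $\|\mu_x\|^2=\operatorname{Tr}Z_x$, $\|\mu_w\|^2=\operatorname{Tr}Z_w$ and

$$\|E_B\mu\|^2\ge R(B,Z)=t^*+R(B,S')/N.$$

The distribution $\mathcal N(\mu,\Sigma^\eta)$ lies in $\mathbb B$. By (13), (6) and (9),

$$V_N^L\ge t^*+\varphi(\Sigma^\eta)+\frac{\varphi(\Sigma^\eta+S')-\varphi(\Sigma^\eta)}N=V_\infty+\frac{\Phi_Q(S)}N+o\Big(\frac1N\Big).$$

Lemma 4.1 completes the proof. ∎

**Remark.** Theorems 3.5 and 4.4 divide the radii into three regimes.

- If a saddle point exists for $N=1$, then $V_N=\underline V$ for every $N$, so further observations have no worst-case value.
- If there is no saddle point but $\gamma_x^\circ+h^2\gamma_w^\circ\ge1$, then $N(V_N-\underline V)\to c(Q)>0$. The coefficient is the squared distance from $A^\circ$ to the set of gains satisfying the matrix inequality of [4].
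- If $\gamma_x^\circ+h^2\gamma_w^\circ<1$, the gap $V_\infty-\underline V>0$ persists. Nonlinear estimators can improve the $1/N$ term only in this regime, and only if $\dim\mathcal E=1$.

## 5 Examples

Both examples are solved in closed form.

### 5.1 The Three Regimes in the Scalar Case

Let $n=m=H=1$, $\hat\Sigma_x=\sigma_x^2$ and $\hat\Sigma_w=\sigma_w^2$. Problem (2) is solved by $\Sigma_x^\circ=(\sigma_x+\rho_x)^2$ and $\Sigma_w^\circ=(\sigma_w+\rho_w)^2$. Condition (a) gives $\gamma_x^\circ=(1-A^\circ)^2(1+\sigma_x/\rho_x)$ and $\gamma_w^\circ=(A^\circ)^2(1+\sigma_w/\rho_w)$. Set

$$\alpha_x=\frac{\sigma_x\Sigma_w^\circ}{\rho_x\Sigma_x^\circ},\qquad\alpha_w=\frac{\sigma_w\Sigma_x^\circ}{\rho_w\Sigma_w^\circ}.$$

Then $\gamma_x^\circ+\gamma_w^\circ-1=A^\circ(1-A^\circ)(\alpha_x+\alpha_w-2)$. The saddle point condition $\rho_x\rho_w\le\sigma_x\sigma_w$ of [4] says that the *geometric* mean of $\alpha_x$ and $\alpha_w$ is at least one. By Theorem 3.5, the gap closes exactly when their *arithmetic* mean is at least one.

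For instance, let $\sigma_x=\sigma_w=1$ and $(\rho_x,\rho_w)=(1,3)$. There is no saddle point. Here $A^*=1/5$, $\Sigma_y=20$ and $\mathcal B(Q)=\{B:|B-1/25|\le2\sqrt2/25\}$, so

$$V_N=\underline V+\frac{16(2-\sqrt2)^2}{125\,N}+o(1/N),\qquad\underline V=\frac{16}5.$$

For the radii $(2,2)$ of the counterexample in [4], a KKT tuple is $t^*=3$, $\Sigma^*=4I_2$ and $A^*=\gamma_x=\gamma_w=1/2$. Thus $V_\infty=5>9/2=\underline V$, and no amount of unlabeled data closes that gap.

### 5.2 The Suboptimal Rate of Linear Estimators

Let $n=m=2$, $H=\operatorname{diag}(1,11/10)$ and $\gamma_x=\gamma_w=1/2$. Then $h=1$, $e=(1,0)^\top$, $Q$ is diagonal with $Q_{11}=1/4$, and

$$I_2-\Lambda^{-1}=\operatorname{diag}(0,21/221),\qquad B_0=\operatorname{diag}(1/2,110/221).$$

Take

$$A^*=B_0+\begin{bmatrix}0&0\\1/5&0\end{bmatrix}.$$

The triangular matrix $HA^*$ has distinct eigenvalues, so $HA^*=G\Omega G^{-1}$ with $G$ real and $\Omega=\operatorname{diag}(1/2,121/221)$. Define

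$$\Sigma_x^*=H^{-1}G\Omega G^\top H^{-1},\qquad\Sigma_w^*=G(I_2-\Omega)G^\top.$$

Then $\Sigma_y=GG^\top$, and (b) holds. Both $\|A^*\|$ and $\|K^*\|$ are at most $7/10$, so $D\succ0$. Setting $\hat\Sigma=T^{-1}\Sigma^*T^{-1}$ gives (a).

These choices determine $\omega$. Finally, choose $t^*\ge\omega/4$ and set $\rho_x^2=t^*+g_x(\Sigma_x^*)$ and $\rho_w^2=t^*+g_w(\Sigma_w^*)$, which gives (c).

For diagonal $Q'$, (10) shows that $A^*\in\mathcal B(Q')$ if and only if $1/(25Q_{11}')\le21/221$. This fails for $Q_{11}=1/4$ and holds for $Q_{11}^\sharp=1/4+t^*/\omega\ge1/2$. By Theorem 4.4,

$$N(V_N-V_\infty)\to0,\qquad N(V_N^L-V_\infty)\to c(Q)>0.$$

Linear estimators therefore reach the correct limit in this example, but at a strictly slower rate than the minimax one.

## 6 Conclusion

We have determined the minimax error of Wasserstein distributionally robust estimation from $N$ observations up to $o(1/N)$, for nondegenerate Gaussian nominal distributions and arbitrary dimensions and radii. The limit is the value of a convex problem, and one scalar inequality tells whether unlabeled data remove the gap between the minimax and maximin values. The $1/N$ coefficient is a squared distance to a matrix ball. When the gap persists, a nonlinear estimator can enlarge this ball and converge faster than any linear estimator. The results are asymptotic in $N$, and we do not obtain a general formula for $V_N$ at a fixed $N$.
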